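# Unachievable Intervals of Average Precision and Their Dependence on Skew

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd, Santos Costa, Davis and Page showed that the class counts of a data set rule out every average precision below a certain minimum. We determine how long an interval of scores above that minimum can also be ruled out. Suppose that $P$ of $n$ examples are positive and that the skew $\pi=P/n$ lies between $n^{-o(1)}$ and $(\ln n)^{-1-\delta}$. Then the longest unachievable interval inside a fixed range $[a,b]\subset(0,1)$ has length $(\pi\ln n)^{(1-b+o(1))P}$. For polynomially small skews we determine the exponent up to a constant factor, and for milder skews up to a power of $\ln\ln n$.

## 1. Introduction

Average precision (AP) is the usual finite-sample summary of a precision-recall (PR) curve, and it is most popular when positives are rare. To interpret a score, one should know which scores the data set permits. For the area under the ROC curve the answer is simple: with $P$ positives among $n$ examples, the possible values are the multiples of $1/(P(n-P))$ in $[0,1]$.

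PR space behaves differently. Boyd et al. (2012) found that part of it is unachievable, and they computed the smallest possible AP. Ferrante et al. (2021) discuss a further difference, that AP values are not equally spaced. This raises the question of how far the unachievable set of Boyd et al. can be extended by adding intervals above the minimum. Exchanging adjacent examples shows that such intervals are at most polynomially long in $1/P$. We know of no earlier bound that is better than polynomial.

We show that, away from the ends of the range, their length is exponentially small in $P$ on skewed data, and we find the exponent. For a wide range of skews, the longest unachievable interval in $[a,b]$ has length

$$(\pi\ln n)^{(1-b+o(1))P}.$$

If different rankings had unrelated scores, one would guess $\pi$ in place of $\pi\ln n$. The logarithm comes from the arithmetic of the denominators. A counting argument shows that intervals this long exist. Most of our work is a construction of rankings that enter every longer interval.

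The closest mathematical work concerns sums of unit fractions. Bleicher and Erdős (1975) and Bettin et al. (2025) count these sums, and Klurman et al. (2026) construct small signed ones. From Bleicher and Erdős we borrow the grouping of denominators by a large prime factor and the recursion on the cofactor. From Croot (1999) and Martin (1999) we borrow the idea of correcting a sum one prime at a time. AP adds two difficulties. The number of terms is fixed, and each numerator depends on where the other terms are placed. To obtain the sharp constant, almost every available positive must be used at full efficiency despite this dependence.

## 2. Achievable and Unachievable Scores

We begin with the definition and a small example. Theorem 1 then shows that unachievable intervals of a certain length must occur.

A ranking, always without ties, places the positives at positions $1\le k_1<\dots<k_P\le n$. We call $i$ the *index* of the positive at $k_i$, and its precision $i/k_i$ its *contribution*. Thus

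$$\mathrm{AP}=\frac SP,\qquad S=\sum_{i=1}^P\frac{i}{k_i}.$$

The minimum found by Boyd et al. is $\mathrm{AP}_{\mathrm{MIN}}=\frac1P\sum_{i=1}^P \frac{i}{i+n-P}$.

**Definition 1.** A score is *achievable* if it is the AP of some ranking. We write $G(a,b)$ for the length of the longest open subinterval of $[a,b]$ that contains no achievable score.

Table 1 lists the scores for two positives and two negatives. The interval $(7/12,3/4)$ is unachievable although it lies above the minimum.

*Table 1. All rankings with $P=2$ and $n=4$.*

| Positions | 3, 4 | 2, 4 | 2, 3 | 1, 4 | 1, 3 | 1, 2 |
|---|---|---|---|---|---|---|
| AP | 5/12 | 1/2 | 7/12 | 3/4 | 5/6 | 1 |

### 2.1. Ranges of Skew

The ends of the score range are exceptional. For instance, the second-best score is $1-1/(P(P+1))$. We therefore fix $0<a<b<1$ and $0<\delta<1$, write $G=G(a,b)$, and let $n\to\infty$. Constants may depend on $a,b,\delta$. We consider two overlapping cases.

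* **High skew:** $P\ge n^\delta$ and $\pi\le(\ln n)^{-1-\delta}$. Put $Z=1/(\pi\ln n)$. Then $Z\to\infty$ and $\ln(1/\pi)=O(\ln Z)$.
* **Mild skew:** $(\ln n)^{-2}\le\pi\le1/2$ and $\mathrm{AP}_{\mathrm{MIN}}\le a-\delta$. Put $\Phi=\min(P,n/\ln n)$.

The letter $q$ always denotes a prime. We use the prime number theorem and Mertens' estimate $\sum_{q\le x}1/q=\ln\ln x+\text{const}+O(1/\ln x)$ without further comment.

### 2.2. Unachievable Intervals above the Minimum

The first theorem follows from a shortage of distinct scores.

**Theorem 1.** *At high skew, $\ln(1/G)=O(P\ln Z)$. If in addition $P=n^{1-o(1)}$, then*

$$\ln(1/G)\le(1-b+o(1))P\ln Z.$$

*At mild skew, $\ln(1/G)=O(\Phi\ln\ln n)$.*

*Proof.* If a subinterval of $[a,b]$ of length $\eta$ contains $V$ achievable scores, then $G\ge\eta/(V+1)$. The bound $V\le\binom nP\le(e/\pi)^P$ proves the first claim. It also proves the last claim when $P\le n/\ln n$.

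For the remaining cases, take a threshold $z\ge\sqrt n$ and call a position *rough* if it has a prime factor above $z$. The total contribution of the other positions lies in $[0,n]$. Its denominator divides $\prod_{q\le z}q^{\lfloor\log_q n\rfloor}=e^{O(z)}$, so it takes $e^{O(z)}$ values.

For the second claim take $z=P$. The number of rough positions is at most

$$n\sum_{P<q\le n}\frac1q=O\!\left(\frac{n\ln(1/\pi)}{\ln n}\right)=O(PZ\ln Z).$$

Fix $0<\eta<b-a$ and consider rankings with $\mathrm{AP}\ge b-\eta$. A positive beyond position $P/\eta$ contributes at most $\eta$, so there are at most $T=(1-b+2\eta)P$ such positives. The contribution of the rough positions is determined by which of them hold positives and by the set of indices of those positives. Hence the number of scores in $[b-\eta,b]$ is at most

$$e^{O(P)}\cdot2^{P}\cdot2^{P/\eta}\cdot\bigl(O(Z\ln Z)\bigr)^{T}=\exp\bigl((1-b+2\eta+o(1))P\ln Z\bigr).$$

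Since $\eta$ is arbitrary, the second claim follows.

For the last claim take $z=n/\ln n$, and put $\Lambda=n\ln\ln n/\ln n$ and $w=\lceil\ln n\rceil$. There are $O(\Lambda)$ rough positions. Record their labels, and record the number of positives up to each multiple of $w$. There are $e^{O(\Lambda)}$ possible records. Given the record, the multiples of a prime $q>z$ contribute a known amount plus $q^{-1}\sum_{j\le n/q}t_j/j$, with integers $0\le t_j\le w$. This takes at most

$$1+w\ln n\cdot\operatorname{lcm}(1,\dots,\lfloor n/q\rfloor)=e^{O(\ln\ln n+n/q)}$$

values. The product over $z<q\le n$ is $e^{O(\Lambda)}$, as required. ∎

## 3. Rankings that Fill the Intervals

We now construct long arithmetic progressions of achievable scores. A short *head* at the top of the ranking controls the small primes in the denominator of $S$. A later *body* controls many large primes. The remaining positives move the progression to the desired score.

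### 3.1. Small Primes

**Definition 2.** A set of reals *fills* $(M,\lambda)$ if it contains all points of some coset of $M^{-1}\mathbb Z$ that lie in some closed interval of length $\lambda$.

The following observation refines a progression at a small cost in length.

**Lemma 2.** *Suppose that $X$ fills $(M,\lambda)$ and that $M$ divides $M'$. Let $Y$ lie in a coset of $M'^{-1}\mathbb Z$ and meet every coset of $M^{-1}\mathbb Z$ contained in it. If $Y$ has diameter at most $\Delta<\lambda$, then $X+Y$ fills $(M',\lambda-\Delta)$.*

*Proof.* Let $[\alpha,\alpha+\lambda]$ be the interval for $X$, and let $Y\subset[\beta,\beta+\Delta]$. Take $t\in[\alpha+\beta+\Delta,\alpha+\beta+\lambda]$ in the sum of the two cosets. Some $y\in Y$ puts $t-y$ in the coset for $X$. Also $t-y\in[\alpha,\alpha+\lambda]$, so $t-y\in X$. ∎

**Lemma 3.** *Let $z$ be sufficiently large and $N\ge144z\ln^2z$. The total contributions obtained by placing $N$ positives in the first $2N$ positions fill $(M,1/96)$, for an integer $M$ whose prime factors are exactly the primes up to $z$.*

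*Proof.* Put the $i$th positive at $2i$ or at $2i-1$. It contributes $\frac12$ or $\frac12+\frac1{2(2i-1)}$, and these choices are independent. For a set $B$, let $\Sigma(B)$ be the set of subset sums of $\{1/k:k\in B\}$. It suffices to find a set $B$ of odd numbers up to $2N$ such that $\Sigma(B)$ fills $(M_2,1/48)$, where the prime factors of $M_2$ are the odd primes up to $z$. We then take $M=2M_2$.

The subset sums of $\{1,3,5,7\}$ include $3,4,\dots,13$. Adjoin in turn the numbers $9,15,27,45,\dots,3^f,5\cdot3^{f-1}$. Adjoining $x$ to a run of at least $x$ consecutive sums lengthens the run by $x$, and each number in this list is less than twice its predecessor. We therefore finish with at least $10\cdot3^{f-1}$ consecutive sums. All the numbers used divide $M_0=35\cdot3^f$. Dividing them by $M_0$ gives a set $B_0$ of divisors of $M_0$ for which $\Sigma(B_0)$ fills $(M_0,1/12)$.

Next suppose that $B$ consists of divisors of $M_*$ and that $\Sigma(B)$ fills $(M_*,\lambda)$. Let $\mathcal Q$ be a set of odd primes, each at most $\lambda M_*/2$ and none dividing $M_*$. The sets $B$ and $qB$, for $q\in\mathcal Q$, are disjoint. Each $\Sigma(qB)$ contains $q$ consecutive points of a coset of $(qM_*)^{-1}\mathbb Z$, and these have diameter less than $1/M_*$. By the Chinese remainder theorem and Lemma 2,

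$$\Sigma\Bigl(B\cup\bigcup_{q\in\mathcal Q}qB\Bigr)\quad\text{fills}\quad\Bigl(M_*\prod_{q\in\mathcal Q}q,\ \lambda/2\Bigr).$$

Put $v=2\ln z$ and choose $f$ with $24v\le M_0\le72v$. Apply this step to $B_0$ with the primes in $(7,v]$. The new modulus is at least $z^{2-o(1)}\ge48z$, so we may apply the step again with the primes in $(v,z]$. All resulting denominators are odd and at most $72v^2z\le2N$. ∎

### 3.2. One Large Prime

The body will use positions $jq$, where $q$ is a prime in $(y,2y]$ and the *multiplier* $j$ is a prime in $(u,2u]$. We assume that the integers $u,y\ge3$ satisfy

$$L:=\ln\frac{u}{\ln u\,\ln y}\ge C,\qquad \ln y\ge C\ln u. \tag{1}$$

In Sections 3.2–3.4, limits and $o(\cdot)$ refer to $C\to\infty$, uniformly under (1), with the other constants fixed. The number of multipliers is $U=(1+o(1))e^L\ln y$. Both $U/\ln y$ and $(\ln y)/L$ tend to infinity. Put $R=\lceil y/u^2\rceil$.

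A positive of index $i$ at position $jq$ acts modulo $q$ through the residue $ij^{-1}$. The next lemma shows that slightly randomized indices produce every residue with few terms, even when most multipliers are forbidden. Its proof uses ideas from random Cayley graphs (Alon and Roichman, 1994) and random subset sums (Erdős and Rényi, 1965).

**Lemma 4.** *Fix $0<\varepsilon<1$ and put $r=\lceil(1+\varepsilon)(\ln y)/L\rceil$. Fix a prime $q\in(y,2y]$. For each multiplier $j$ let $\xi_j=(c_j+\tau_j)j^{-1}\in\mathbb Z/q\mathbb Z$, where the $c_j$ are fixed and the $\tau_j$ are independent and uniform on $\{0,\dots,R-1\}$. With probability $1-o(1/y)$ the following holds: for every set $J$ of at least $\varepsilon U$ multipliers, every residue equals $\sum_{j\in J'}\xi_j$ for some $J'\subset J$ with $|J'|\le r$.*

*Proof.* **Character sums.** Let $\chi_h$ be the additive character of frequency $h$, and put $\phi_j(h)=\mathbb E\chi_h(\xi_j)$. For $h\ne0$, let $t_j$ be the representative of $hj^{-1}$ of least absolute value. Summing a geometric series gives

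$$|\phi_j(h)|\le\frac{q}{2R|t_j|}\le\frac{u^2}{|t_j|}.$$

Whenever $|t_j|\le u^3$, we have $jt_j\equiv h$ and $|jt_j|\le2u^4<q/2$. All such products are therefore the same nonzero integer, which has at most four prime factors above $u$. Consequently

$$|\phi_j(h)|\le1/u\quad\text{for all but at most four }j. \tag{2}$$

In particular $|\sum_j\phi_j(h)|\le5$. Apply Hoeffding's inequality to real and imaginary parts, with deviation $3\sqrt{U\ln y}$. With probability $1-O(y^{-3})$,

$$\Bigl|\frac1U\sum_j\chi_h(\xi_j)\Bigr|\le\beta:=5\sqrt{\frac{\ln y}{U}}\quad\text{for all }h\ne0. \tag{3}$$

We also need that a sum of nine of the $\xi_j$, with fixed distinct multipliers, takes each value with probability at most $2/q$. Parseval's identity gives $\sum_h|\phi_j(h)|^2=q/R\le2u^2$. Apply Cauchy–Schwarz to two of the nine factors and (2) to the other seven. This gives $\sum_{h\ne0}\prod_j|\phi_j(h)|\le2u^2\cdot u^{-3}\le1$, and Fourier inversion proves the assertion.

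**Reaching a positive fraction of the residues.** Assume (3), and let $J_1$ be any set of at least $\varepsilon U/3$ multipliers. Put $\kappa=\varepsilon/20$. For sets of residues $A,A'$, Fourier expansion and (3) give

$$\frac1U\sum_j|(A+\xi_j)\cap A'|\le\frac{|A||A'|}{q}+\beta\sqrt{|A||A'|}.$$

If $|A'|\le\min\{\kappa q,(\kappa/\beta)^2|A|\}$, the right side is at most $2\kappa|A|$. In that case all but $4\kappa U$ of the translates $A+\xi_j$ have at least $|A|/2$ points outside $A'$.

Start with $A=\{0\}$ and proceed in rounds. In a round, begin with $A'=\varnothing$ and add such translates, using unused multipliers from $J_1$, until $|A'|$ exceeds the minimum above. Then replace $A$ by $A'$. After at most

$$\left\lceil\frac{\ln q}{2\ln(\kappa/\beta)}\right\rceil=(1+o(1))\frac{\ln y}{L}$$

rounds we have $|A|>\kappa q$. A round uses at most $2(\kappa/\beta)^2+1$ multipliers, so all rounds together use $O(U/L)=o(U)$. Since $4\kappa<\varepsilon/3$, a suitable unused multiplier always exists. Each element of $A$ is a sum with one term from each round.

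**Reaching almost all residues.** Fix $\eta>0$. By (3) and the Erdős–Turán inequality, the points $h\xi_j/q$ have discrepancy $o(1)$ modulo 1, uniformly in $h\ne0$. Thus at most $\varepsilon U/8$ of them lie within $\varepsilon/32$ of an integer. It follows that the average of $1-\operatorname{Re}\chi_h(\xi_j)$ over any $\varepsilon U/4$ or more multipliers is at least some $c=c(\varepsilon)>0$.

If $A$ has density $\alpha$, its normalized Fourier coefficients satisfy

$$\frac{|(A+\xi)\setminus A|}{q}=\sum_{h\ne0}|\widehat{1_A}(h)|^2\bigl(1-\operatorname{Re}\chi_h(\xi)\bigr),\qquad\sum_{h\ne0}|\widehat{1_A}(h)|^2=\alpha(1-\alpha).$$

Hence some unused $j\in J_1$ gives $A\cup(A+\xi_j)$ density at least $\alpha+c\alpha(1-\alpha)$. After $O_{\varepsilon,\eta}(1)$ such steps the density is at least $1-\eta$.

Let $A(J_1)$ be the set of sums of the $\xi_j$ over subsets of $J_1$ of size at most $r-9$. We have shown that, for large $C$, (3) implies $|A(J_1)|\ge(1-\eta)q$ for every $J_1$ of size at least $\varepsilon U/3$.

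**Reaching every residue.** Choose $\eta$ so that $(2\eta)^{\varepsilon/30}\le1/6$. Fix a residue $x$ and disjoint sets $J_1,J_2$, each of size at least $\varepsilon U/3$. In $J_2$ fix at least $\varepsilon U/30$ disjoint sets of nine multipliers.

Condition only on the variables indexed by $J_1$. If $|A(J_1)|\ge(1-\eta)q$, then the nine-term sums independently miss $x-A(J_1)$, each with probability at most $2\eta$. So the probability that $A(J_1)$ is this large and all these sums miss is at most $6^{-U}$. A union bound over the at most $q3^U$ choices of $(x,J_1,J_2)$ gives $q2^{-U}=o(1/y)$.

Outside this event and the failure of (3), splitting $J$ into two nearly equal parts proves the lemma. ∎

### 3.3. Sharing Positives among Primes

To keep indices fixed, we will confine each movable positive to its own interval of positions, called a *window*. A window contains multiples of many primes but can serve only one. The next lemma resolves this competition with little waste. It is a random greedy argument in the tradition of Rödl (1985).

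**Lemma 5.** *Let $K\ge4$ and $m,r,s,d\ge1$ be integers with $rd\le(1-3/K)s$ and $s>2K^2\ln m$. Suppose that $m$ primes, divided into $K^2-K$ groups, each have access to at least $K^2s$ windows, and that:*

1. *two primes have access to at most one common window;*
2. *at most $d$ primes of any one group have access to a given window;*
3. *any $s$ windows accessible to a prime include an $r$-element set designated acceptable for that prime.*

*Then the primes can be assigned pairwise disjoint acceptable sets.*

*Proof.* Label the groups $t=K^2,K^2-1,\dots,K+1$ and serve them in that order. We maintain that, before group $t$ is served, each unserved prime has access to at least $ts$ free windows. Give each unserved prime a list of exactly $ts$ of these.

Serve the primes of group $t$ one at a time, halting if an unserved prime has lost more than $s$ windows from its list. The prime being served has at least $(t-1)s$ free windows. By condition 3 we can extract from them at least $(t-2)s/r$ disjoint acceptable sets. Assign one uniformly at random. Given the past, any particular window is taken with probability at most $r/((t-2)s)$.

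At most $tsd$ other primes in the group have access to the list of a given prime, each to only one window of it. The loss from that list, for as long as its owner is unserved, is therefore stochastically dominated by a binomial variable of mean

$$\frac{t}{t-2}\,rd\le\frac{K+1}{K-1}\Bigl(1-\frac3K\Bigr)s\le\Bigl(1-\frac1K\Bigr)s.$$

By Chernoff's bound, the loss exceeds $s$ with probability at most $e^{-s/(2K^2)}<1/m$. Some outcome thus serves the whole group and leaves every unserved prime at least $(t-1)s$ free windows. ∎

### 3.4. A Progression of Achievable Scores

We need the standard upper-bound sieve for two linear forms (Halberstam and Richert, 1974, Chapter 2). Let $\alpha,\alpha'\ge1$ and $\beta,\beta'$ be integers with $E=|\alpha\alpha'(\alpha\beta'-\alpha'\beta)|\ne0$. Then, for $x\ge2$,

$$\#\{1\le t\le x:\ \alpha t+\beta,\ \alpha't+\beta'\text{ both prime}\}=O\!\left(\Bigl(\frac{E}{\varphi(E)}\Bigr)^2\frac{x}{\ln^2x}\right), \tag{4}$$

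with an absolute constant, where $\varphi$ is Euler's function. We use this together with the elementary bound $\sum_{h\le x}(h/\varphi(h))^2=O(x)$.

Put $N=\lfloor y/\ln^3y\rfloor$. The head is the set of positions $[1,2N]$, and the body is $(uy,4uy]$.

**Theorem 6.** *For every $0<\gamma<1$ there is a $C$ such that, under (1), some integer $Q\le(1+\gamma)y/L$ has the following property. Suppose that a fixed number $H\le uy/400$ of positives lie between the head and the body. Then the total contributions obtained by placing $N$ positives in the head and $Q$ in the body fill $(M',1/200)$, for some $M'\ge e^{(1-\gamma)y}$.*

*Proof.* Put $z=y/\ln^6y$. By Lemma 3, the contributions of the head fill $(M,1/96)$, where the prime factors of $M$ are the primes up to $z$. Every multiplier divides $M$, and no prime above $y$ does.

Fix a large integer $K$. Take $\varepsilon=1/(2K^2)$, take $r$ as in Lemma 4, and put

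$$s=\Bigl\lfloor\Bigl(1-\frac1K\Bigr)\frac U{K^2}\Bigr\rfloor,\qquad d=\Bigl\lfloor\Bigl(1-\frac3K\Bigr)\frac sr\Bigr\rfloor,\qquad D=(K-1)^2d.$$

Then $s\ge\varepsilon U$ and $d\to\infty$. For large $C$ we have $D=(1+O(1/K))UL/\ln y$.

**Forming the windows.** Put $h_0=\sqrt{L\ln y}$, so that $L=o(h_0)$ and $h_0=o(\ln y)$. Keep the primes in $(y,2y]$ that have no other prime within distance $h_0$. By (4), their number is $m=(1+o(1))y/\ln y$. Call the $Um$ distinct products $jq$ *candidates*. They all lie in the body.

Divide the body into $3u$ blocks of length $y$. The first $R$ and the last $R$ positions of each block are its *margins*. For each $j$ the margins contain $O(R+u)=o(m)$ multiples of $j$. Cut the rest of each block into intervals containing exactly $D$ candidates each, leaving over fewer than $D$ candidates. These intervals are the windows. They contain all but $o(Um)$ candidates, so their number is

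$$W=(1+o(1))\frac{Um}{D}=(1+O(1/K))\frac yL.$$

**Discarding unsuitable windows.** We discard three kinds of window, each numbering $o(W)$.

First, discard windows longer than $uh_0$. There are at most $3y/h_0=o(W)$ of them.

Second, discard windows that contain no divisor of $M$. To count these, fix $\kappa>0$ and put $w=\kappa uL$. Two distinct candidates within distance $w$ have different multipliers, by the spacing of the primes. For $j\ne j'$, the solutions of $jq-j'q'=h$ have the form $(q_0+j't,\ q_0'+jt)$, with $O(y/u)$ consecutive relevant values of $t$. Apply (4) with $E=jj'|h|$, and sum over $j\ne j'$ and $0<|h|\le w$. This gives $O(U^2wy/(u\ln^2y))$ pairs of candidates within distance $w$. Each window contains $\binom D2$ pairs, so only $O(\kappa y/L)$ windows have length at most $w$.

In a longer window, at most half of the positions are divisible by the square of a prime up to $\sqrt w$, because $\sum_q q^{-2}<0.46$ and $w\to\infty$. If the window contains no divisor of $M$, each of its other positions is divisible by the square of a larger prime or by a prime above $z$. The number of such positions in the body is at most

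$$4uy\Bigl(\sum_{q>\sqrt w}\frac1{q^2}+\sum_{z<q\le4uy}\frac1q\Bigr)=o(uy).$$

This allows only $o(uy/w)=o(y/L)$ such windows. Since $\kappa$ is arbitrary, the second kind numbers $o(W)$.

Third, assign the primes independently and uniformly to $K^2-K$ groups. The $D$ candidates in a window belong to different primes, because a block is shorter than any of the primes. Each group receives $(1-1/K)d$ of them in expectation. By Chebyshev's inequality, some group receives more than $d$ with probability $o(1)$. Fix an assignment for which this occurs in $o(W)$ windows, and discard those windows.

We have now lost $o(Um)$ candidates. Drop the $o(m)$ primes that have lost more than $U/K$ candidates, and let $\mathcal Q$ be the set that remains. A prime has access to the surviving windows that contain its candidates. Each $q\in\mathcal Q$ has access to at least $K^2s$ windows, and

$$M':=M\prod_{q\in\mathcal Q}q\ge e^{(1-o(1))y}.$$

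Two primes $q\ne q'$ share at most one window. Indeed, if $jq$ and $j'q'$ lie in one window, then $|jq-j'q'|<uh_0$. This forces $j\ne j'$ and $|j/j'-q'/q|<h_0/y$. Different ordered pairs of distinct multipliers give fractions at least $1/(4u^2)>2h_0/y$ apart, so $(j,j')$ is unique.

**Fixing the indices.** Put one positive in each surviving window, at a default position that divides $M$. For each block, independently choose $\tau$ uniformly from $\{0,\dots,R-1\}$. Put $\tau$ positives at the start of its left margin and $R-\tau$ at the start of its right margin. All other positions of the body hold negatives. The number $Q$ of positives in the body does not depend on $H$ or on the random choices. It is at most $W+3uR\le(1+\gamma)y/L$ if $K$, and then $C$, are large enough.

The index of a window's positive is a fixed number plus the $\tau$ of its block. It does not change when positives move within their windows. The candidates of one prime lie in different blocks, so their residues $ij^{-1}$ have the form required by Lemma 4. (Use independent dummy variables for lost candidates.) By a union bound, we can fix the margins so that the conclusion of that lemma holds for every $q\in\mathcal Q$. The margins are not changed again.

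**Producing every residue.** Choose any residues $x_q$ modulo $q$, for $q\in\mathcal Q$. Call a set of $r$ windows accessible to $q$ acceptable if the residues $ij^{-1}$ of some subset of them sum to $x_q$. Since $s\ge\varepsilon U$ and $s/\ln y\to\infty$, all hypotheses of Lemma 5 hold. Take disjoint acceptable sets. In each, move the positives of the relevant subset to the candidates of $q$.

A move from a default position $k$ to $jq$ changes $MS$ by

$$\frac{i\,(M/j)}{q}-i\,\frac Mk.$$

Both $M/j$ and $M/k$ are integers. The total change in $MS$ is therefore $\sum_q Mx_q/q$ modulo 1. As the $x_q$ vary, this runs through all multiples of $M/M'$ modulo 1. So the possible contributions of the body satisfy the coset hypothesis of Lemma 2.

Finally, a positive in a window $[k,k']$ can change its contribution by at most $(N+H+Q)(1/k-1/k')$. The windows are disjoint and lie beyond $uy$, so the contributions of the body have diameter at most $(N+H+Q)/(uy)\le1/200$. Lemma 2 completes the proof, since $1/96-1/200>1/200$. ∎

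### 3.5. The Longest Unachievable Interval

It remains to slide the progression across $[a,b]$.

**Theorem 7.** *At high skew, $\ln(1/G)=\Omega(P\ln Z)$. If in addition $P=n^{1-o(1)}$, then*

$$\ln(1/G)\ge(1-b-o(1))P\ln Z.$$

*At mild skew, $\ln(1/G)=\Omega(\Phi/\ln\ln n)$.*

*Proof.* We apply Theorem 6 with $4uy\le n$. Call the other $P-N-Q$ positives *spare*. We place all of them between the head and the body, or all of them after the body. Within that region, move them from the latest possible arrangement to the earliest, advancing one positive by one position at a time.

These moves leave the indices in the head and the body unchanged. A move from $k$ to $k-1$ raises $S$ by $i/(k(k-1))\le1/(2N)\le1/200$. Successive translates of the interval in Theorem 6 therefore meet. Suppose that the latest arrangement always has $\mathrm{AP}\le a$ and the earliest always has $\mathrm{AP}\ge b$. Then every point of $[a,b]$ is within $1/(PM')$ of an achievable score, and

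$$\ln(1/G)\ge(1-\gamma)y. \tag{5}$$

**High skew.** Fix $0<\gamma<(1-b)/2$ and take $C$ from Theorem 6. Assume first that $n\le P^{1+1/(2C)}$. Set

$$y=\lfloor(1-b-2\gamma)P\ln Z\rfloor,\qquad u=\lfloor n/(4y)\rfloor.$$

Then $u\le y^{1/(2C)}$ and $u=\Theta(Z\ln n/\ln Z)$. Hence $L=\ln Z-O(\ln\ln Z)$, and (1) holds for large $n$. We also have $Q\le(1-b-\gamma)P$ and $N=O(P/\ln^2n)$.

Put the spare positives between the head and the body, which is allowed because $P=o(uy)$. In the latest arrangement,

$$\mathrm{AP}\le\frac NP+\frac{P}{uy-P}, \tag{6}$$

and this tends to 0. In the earliest arrangement each spare positive is preceded by only $N$ negatives, so

$$S\ge P-N-Q-N(1+\ln n). \tag{7}$$

The right side is at least $(b+\gamma-o(1))P$, so (5) holds. When $P=n^{1-o(1)}$, this argument applies for every small $\gamma$ and proves the second claim.

If $n>P^{1+1/(2C)}$, use only the first $\lfloor P^{1+1/(2C)}\rfloor$ positions and put negatives after them. Trailing negatives do not affect AP. The preceding argument then gives $\ln(1/G)=\Omega(P\ln P)$, which is $\Omega(P\ln Z)$ because $P\ge n^\delta$.

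**Mild skew.** Take $\gamma=1/2$ and the corresponding $C$. For a constant $0<\sigma\le1/2$, set

$$u=\lceil2e^C\ln n\ln\ln n\rceil,\qquad y=\Bigl\lfloor\frac{\sigma\Phi\ln n}{4u}\Bigr\rfloor.$$

For large $n$, (1) holds and $4uy\le\sigma n$. Also $y=\Theta(\Phi/\ln\ln n)$ and $Q+N\ln n=o(P)$.

Let $\pi_0>0$ be a sufficiently small constant. If $\pi\le\pi_0$, take $\sigma=1/2$ and put the spare positives between the head and the body. Here $P/(uy)\le9\pi_0$ for large $n$. Thus Theorem 6 applies, (6) gives $\mathrm{AP}\le a$ in the latest arrangement, and (7) gives $\mathrm{AP}\ge1-o(1)$ in the earliest.

If $\pi>\pi_0$, put the spare positives after the body. In the latest arrangement they have the same positions and indices as in the worst ranking, so $\mathrm{AP}\le\mathrm{AP}_{\mathrm{MIN}}+o(1)\le a$. In the earliest arrangement $k_i\le i+\sigma n$ for all $i$, so

$$\mathrm{AP}\ge\int_0^1\frac{t}{t+\sigma/\pi_0}\,dt.$$

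This exceeds $b$ when $\sigma$ is small enough. In both cases (5) proves the last claim. ∎

Theorems 1 and 7 together give the main result.

**Corollary 8.** *At high skew, $\ln(1/G(a,b))=\Theta(P\ln Z)$. If in addition $P=n^{1-o(1)}$, then*

$$G(a,b)=(\pi\ln n)^{(1-b+o(1))P}.$$

*At mild skew, there are constants $c_1,c_2>0$ such that, for large $n$,*

$$c_1\frac{\Phi}{\ln\ln n}\le\ln\frac1{G(a,b)}\le c_2\,\Phi\ln\ln n.$$

## 4. Discussion and Recommendations

### 4.1. Checking Reported Scores

A reported AP below $\mathrm{AP}_{\mathrm{MIN}}$ can be rejected from the class counts alone. Corollary 8 limits every stronger test based on those counts. In the sharp case, the threshold lies at $(1-b+o(1))P\log_{10}Z$ decimal places. With fewer places, every rounded score in $[a,b]$ comes from some ranking. With more, some rounded scores are impossible.

Thus, for large data sets and scores away from the ends of the range, comparison with the minimum is the only useful check of this kind. The statement is asymptotic. With very few positives, enumerating the scores as in Table 1 can still be informative.

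### 4.2. Normalization

Boyd et al. propose an affine rescaling that gives PR area the same range at every skew. Applied to AP, it aligns the endpoints but leaves the exponents in Corollary 8 unchanged. It also leaves the scale very uneven. In the sharp case, for fixed $a<b'<b$,

$$\frac{G(a,b)}{G(a,b')}=Z^{(b-b'+o(1))P}.$$

The unequal spacing discussed by Ferrante et al. is therefore exponentially large, with the widest gaps at the high scores.

### 4.3. Downsampling

Removing negatives raises the minimum AP, and it also widens the intervals above the minimum. For example, keep $P$ fixed and downsample from skew $(\ln n)^{-3}$ to skew $(\ln n)^{-2}$. The longest unachievable interval in $[a,b]$ then grows from $G$ to $G^{1/2+o(1)}$.

### 4.4. Remaining Cases

Our bounds do not determine the leading constant when $P=n^\alpha$ with fixed $\alpha<1$. At mild skew they differ by a factor of order $(\ln\ln n)^2$ in the exponent. We have also treated only AP. The area under the interpolated PR curve of Davis and Goadrich (2006) involves logarithms of positions, so the congruence construction does not apply to it.

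## 5. Conclusion

The unachievable scores below the minimum AP can be supplemented by further intervals, but in the interior of the range these are extremely short. For skews between $n^{-o(1)}$ and $(\ln n)^{-1-\delta}$, the longest one in $[a,b]$ has length $(\pi\ln n)^{(1-b+o(1))P}$. To first order in the exponent, the achievable scores are as dense as their number allows.
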